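\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fdef}{f_{\mathrm{def}}}
\newcommand{\hdef}{h_{\mathrm{def}}}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Simplifying the Analysis of Gradient Confusion\\ via Independence and Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gradient Confusion Defense of Javeri, Hezareh, Shahdaei and Sadeghzadeh answers black-box queries with a loss whose gradient is misaligned with the true one. It is supported by two theorems: a convergence bound for gradient-estimation attacks and a lower bound on the error probability of random search. We give short, self-contained proofs of both, with the original constants and no auxiliary lemmas. For the first, we split the observed finite difference into its mean and its variance, and obtain the descent inequality from a single integral. For the second, we add one unused Gaussian coordinate, which reduces the problem to removing two bands from two lunes on the ordinary sphere. The new proofs also remove the approximation $d+4\approx d$ from the first argument and a gap at $d=2$ from the second. The first theorem was stated with its parameters left implicit. We take them from the original proof, and show by counterexamples that three broader readings are false.
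\end{abstract}

\section{Introduction}

A score-based attacker sees only values of a loss $f$. It uses them either to estimate a gradient \citep{ilyas} or to accept and reject random proposals \citep{square}. \citet{gcd} counter both strategies with the Gradient Confusion Defense (GCD), which exposes a second loss $\tilde f$ that is close to $f$ in value but not in gradient.

Their analysis has one theorem for each strategy. Theorem~4.3 of their paper bounds the average alignment between the true and the exposed gradients along a zero-order descent. Theorem~4.4 bounds from below the probability that random search misjudges a proposal. The proofs rest on six auxiliary lemmas. They involve a six-term expansion of the estimator's second moment, a quoted smoothing estimate, the marginal density of a $d$-dimensional sphere, an inequality for the Gamma function and the Gaussian orthant formula.

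We ask: \emph{how much of this is needed to reach the same constants?} None of the five ingredients just listed is needed. Our contributions are the following.
\begin{itemize}
\item We prove the \emph{convergence bound} from one identity for the gradient of a Gaussian average and the additivity of variance. No term is approximated.
\item We prove the \emph{search bound} on the sphere $S^2$, whatever the input dimension. The angle term is the area of two lunes, and the smoothness correction comes from the area of two bands.
\item We make the \emph{implicit conditions} of the convergence bound explicit and show that they cannot be dropped. These examples are not used in either proof.
\end{itemize}

\section{Related Works}

\paragraph{Zero-order optimization.}
Gaussian smoothing followed by a telescoped descent inequality is the method of \citet{ns} and \citet{gl}. \citet{rnd} applied it to a randomized defense. Their Theorem~1 is the closest predecessor of the convergence bound, and has the same form of rate and step size. We keep the telescoping and simplify the two estimates that feed it. \citet{gcd} quote a smoothness constant of order $\sqrt d\,L/\mu$ for the smoothing of an $L$-Lipschitz function. The dimension-free constant $L/\mu$ appears, in the convex setting, in \citet[Appendix~E of the arXiv version]{dbw}. We derive the form we need in one line. Viewing an oracle as a mean plus centered noise is standard for biased gradient methods \citep{as}.

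\paragraph{Random directions and signs.}
A random hyperplane separates two vectors at angle $\theta$ with probability $\theta/\pi$. This goes back to \citet{sheppard}, and the proof by lunes is used by \citet{gw}. A coordinate of a uniform point of $S^2$ is uniform on $[-1,1]$, which is Archimedes' hat-box theorem. Passing to a sphere to exploit this fact is a known device for moment and anti-concentration inequalities \citep{ckt,mtw}. From \citet{gcd} we keep the plan of restricting to two defended queries and linearizing both losses. What we add is that one extra coordinate puts the whole problem on $S^2$ and yields exactly their constant. We know of no other proof of either GCD theorem.

\section{Preliminaries}

Norms are Euclidean, $u\sim\mathcal N(0,I_d)$, and $f,\tilde f:\R^d\to\R$. For $\mu>0$, the Gaussian smoothing of a function $\phi$ is $\phi_\mu(x):=\E\,\phi(x+\mu u)$.

\paragraph{Defended objective.}
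Fix $p\in[0,1]$. A query at $x$ returns $\fdef(x)$, which equals $f(x)$ with probability $p$ and $\tilde f(x)$ otherwise. Each query uses a fresh independent coin.

\paragraph{Gradient estimation.}
From a fixed $x_0$, the attacker runs $T\ge1$ steps
\begin{equation}\label{eq:update}
x_{t+1}=x_t-\eta\,g(x_t),\qquad
g(x):=\frac{\fdef(x+\mu u)-\fdef(x)}{\mu}\,u,
\end{equation}
with a fresh direction $u$ at each step. We write $\Delta:=f_\mu(x_0)-\E f_\mu(x_T)$ for the expected decrease. The quantity to be bounded is
\[
S:=\frac pT\sum_{t=0}^{T-1}\E\|\nabla f_\mu(x_t)\|^2
+\frac{1-p}{T}\sum_{t=0}^{T-1}\E\langle\nabla f_\mu(x_t),\nabla\tilde f_\mu(x_t)\rangle .
\]

\paragraph{Random search.}
At a point $x$, the true, crafted and observed signals for the proposal $x+\mu u$ are
\[
h:=f(x+\mu u)-f(x),\qquad
\tilde h:=\tilde f(x+\mu u)-\tilde f(x),\qquad
\hdef:=\fdef(x+\mu u)-\fdef(x).
\]

\section{Theoretical Analysis of Gradient Confusion}

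The assumptions and theorems are numbered as in \citet{gcd}.

\begin{assumption}\label{as:lip}
The functions $f$ and $\tilde f$ are Lipschitz, with positive constants $L=L_0(f)$ and $\tilde L=L_0(\tilde f)$.
\end{assumption}

\begin{assumption}\label{as:smooth}
The gradients $\nabla f$ and $\nabla\tilde f$ exist and are Lipschitz, with constants $L_1(f)$ and $L_1(\tilde f)$.
\end{assumption}

\subsection{Gradient Estimation-Based Attacks}

Given $\epsilon,\epsilon',R>0$, put
\[
K:=p+(1-p)\frac{\tilde L^2}{L^2}+2p(1-p)\frac{\epsilon^2}{\epsilon'^2},\qquad
\mu^*:=\frac{\epsilon'}{L\sqrt d},\qquad
\eta^*:=\sqrt{\frac{R\epsilon'}{d^3L^3KT}} .
\]

\begin{theorem}\label{thm:zo}
Let Assumption~\ref{as:lip} hold, and let $|f-\tilde f|\le\epsilon$ on $\R^d$. For all $d\ge1$ and $\mu,\eta>0$,
\begin{equation}\label{eq:general}
S\le\frac{\Delta}{\eta T}+\frac{\eta LV}{2\mu},
\qquad
V:=d(d+2)\bigl(pL^2+(1-p)\tilde L^2\bigr)+\frac{2p(1-p)\epsilon^2d}{\mu^2}.
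\end{equation}
In particular, if $d\ge2$, $\Delta\le LR$, $d^{-1/6}\mu^*\le\mu\le\mu^*$ and $\eta=\eta^*$, then
\begin{equation}\label{eq:main}
S\le\sqrt{\frac{4d^3L^5R}{\epsilon'T}
\left(p+(1-p)\frac{\tilde L^2}{L^2}+2p(1-p)\frac{\epsilon^2}{\epsilon'^2}\right)} .
\end{equation}
\end{theorem}

Appendix~\ref{app:zo} contains the proof.

\paragraph{Relation to the original statement.}
Inequality \eqref{eq:main} is the bound of \citet{gcd}. Their statement does not define $\mu^*$ or $\eta^*$, and does not say how the budget $R$ enters. We read these from their Appendix~B.
\begin{itemize}
\item \emph{Budget.} Their proof analyzes the unprojected update \eqref{eq:update} and uses $R$ only through $\Delta\le LR$. This holds, for example, if $\E\|x_T-x_0\|\le R$, or if $f_\mu$ has a global minimizer within distance $R$ of $x_0$.
\item \emph{Smoothing.} They write $\mu\le\mu^*$ but substitute $\mu=\mu^*$. Equivalently, $\mu>0$ is arbitrary and $\epsilon'=\mu L\sqrt d$ is the resulting bound on $|f_\mu-f|$. Theorem~\ref{thm:zo} covers this case and a range of smaller $\mu$ as well.
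\item \emph{Dimension.} They reach \eqref{eq:main} by replacing $d+4$ with $d$, on the grounds that $d$ is large. Here \eqref{eq:main} holds exactly for every $d\ge2$.
\item \emph{Step size.} Our $\eta^*$ is their step size after the substitutions they make in the bound, namely $LR$ for $\Delta$ and $d$ for $d+4$. To keep $\Delta$ in the step size, apply the theorem with $R=\Delta/L$.
\end{itemize}
Nothing that their argument establishes is lost. For every $d$, $\mu$ and $\eta$, their inequality before these substitutions is \eqref{eq:general} with $d(d+2)$ enlarged to $(d+4)^2$ and the second term multiplied by $2\sqrt d$. Moreover, the conditions cannot be dropped. Appendix~\ref{app:scope} shows that \eqref{eq:main} is false for projected updates, for arbitrarily small $\mu$ with $\epsilon'$ fixed, and for $d=1$.

\paragraph{Implications of Theorem~\ref{thm:zo}.}
The proof uses only the mean of $g$ and an upper bound on its second moment. By convexity, it applies unchanged to an average of several such estimates. It also leaves room to spare: for $\mu=\mu^*$, the step $\eta=d^{1/4}\eta^*$ gives \eqref{eq:main} with $d^{5/2}$ in place of $d^3$, by \eqref{eq:const} below.

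\subsection{Search-Based Attacks}

\begin{theorem}\label{thm:rs}
Let Assumption~\ref{as:smooth} hold, with $d\ge2$ and $\mu>0$. Fix $x$ at which both gradients are nonzero, so that the angle
$\theta:=\arccos\frac{\langle\nabla f(x),\nabla\tilde f(x)\rangle}{\|\nabla f(x)\|\,\|\nabla\tilde f(x)\|}$
is defined. Then
\begin{equation}\label{eq:rs}
\Pp(\sign h\ne\sign\hdef)\ge(1-p)^2
\left[\frac\theta\pi-\frac{\mu d}{\sqrt{2\pi}}
\left(\frac{L_1(f)}{\|\nabla f(x)\|}+\frac{L_1(\tilde f)}{\|\nabla\tilde f(x)\|}\right)\right].
\end{equation}
\end{theorem}

This is the original statement, and Appendix~\ref{app:rs} contains the proof. The original argument bounds the density of a coordinate on $S^{d-1}$ by its value at zero \citep[Lemma~C.2]{gcd}. That step fails for $d=2$, where the density is unbounded. On $S^2$ the density is constant, so working there both shortens the proof and covers $d=2$.

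\section{Discussion and Conclusion}

Both GCD theorems follow from elementary calculus and basic properties of the Gaussian. Table~\ref{tab:compare} lists what replaces each part of the original proofs. The limits of the results are unchanged. Theorem~\ref{thm:zo} is an upper bound and Theorem~\ref{thm:rs} concerns one step, so neither is by itself a lower bound on the number of queries an attack needs.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the original and the new proofs.}\label{tab:compare}
\begin{tabular}{@{}lp{6.3cm}p{5.2cm}@{}}
\toprule
Step & \citet{gcd} & This paper\\
\midrule
Second moment & Six-term expansion, mixed Bernoulli moments & Squared mean plus variance\\
Descent & Quoted smoothing lemma, descent lemma & One integral, \eqref{eq:descent}\\
Constant in \eqref{eq:main} & Approximation $d+4\approx d$ & Inequality $d+2\le2d$\\
\midrule
Angle term & Bivariate Gaussian orthant formula & Two lunes on $S^2$\\
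Correction & Marginal density on $S^{d-1}$, Gamma-ratio inequality, Cauchy--Schwarz & Two bands on the same $S^2$ and one integral, \eqref{eq:W}\\
\bottomrule
\end{tabular}
\end{table}

\appendix

\section{Notations}

\begin{center}\small
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$f,\ \tilde f,\ \fdef$ & True, crafted and observed losses\\
$h,\ \tilde h,\ \hdef$ & Their increments from $x$ to $x+\mu u$\\
$p$ & Probability that a query is answered with $f$\\
$L,\ \tilde L$ & Lipschitz constants of $f$ and $\tilde f$\\
$g,\ V$ & Gradient estimate and the bound on its second moment\\
$S,\ \Delta$ & Average gradient alignment and expected decrease of $f_\mu$\\
$\theta$ & Angle between $\nabla f(x)$ and $\nabla\tilde f(x)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Analysis for Gradient Estimation-Based Attacks}\label{app:zo}

\begin{proof}[Proof of Theorem~\ref{thm:zo}]
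A Lipschitz function $\phi$ grows at most linearly. We may therefore differentiate
$\phi_\mu(x)=(2\pi\mu^2)^{-d/2}\int\phi(y)e^{-\|y-x\|^2/(2\mu^2)}dy$
under the integral sign, which gives
\begin{equation}\label{eq:grad}
\nabla\phi_\mu(x)=\tfrac1\mu\,\E[\phi(x+\mu u)\,u].
\end{equation}

\medskip\noindent\textbf{Step 1: mean and variance.}
Fix $x$ and condition on $u$. Then $\hdef$ has mean $ph+(1-p)\tilde h$. By convexity, the square of this mean is at most $(pL^2+(1-p)\tilde L^2)\mu^2\|u\|^2$. Also, $\hdef$ is the difference of two independent answers, each of variance at most $p(1-p)\epsilon^2$. Hence
\[
\E[\hdef^2\mid u]\le\bigl(pL^2+(1-p)\tilde L^2\bigr)\mu^2\|u\|^2+2p(1-p)\epsilon^2 .
\]
Now $g(x)=\hdef\,u/\mu$. Average over $u$, using \eqref{eq:grad} together with $\E u=0$, $\E\|u\|^2=d$ and $\E\|u\|^4=d(d+2)$:
\begin{equation}\label{eq:moments}
\E g(x)=p\nabla f_\mu(x)+(1-p)\nabla\tilde f_\mu(x),\qquad \E\|g(x)\|^2\le V .
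\end{equation}

\medskip\noindent\textbf{Step 2: descent.}
For fixed $x,v\in\R^d$, integrate \eqref{eq:grad} from $x$ to $x+v$. Since $\E|\langle u,v\rangle|\le\|v\|$,
\begin{equation}\label{eq:descent}
\begin{aligned}
&f_\mu(x+v)-f_\mu(x)-\langle\nabla f_\mu(x),v\rangle\\
&\qquad=\frac1\mu\int_0^1\E\bigl[\bigl(f(x+sv+\mu u)-f(x+\mu u)\bigr)\langle u,v\rangle\bigr]\,ds
\le\frac{L\|v\|^2}{2\mu}.
\end{aligned}
\end{equation}
Apply this with $x=x_t$ and $v=-\eta g(x_t)$, take expectations using \eqref{eq:moments} conditionally on $x_t$, and sum over $t<T$. The result is $-\Delta+\eta TS\le T\eta^2LV/(2\mu)$, which is \eqref{eq:general}.

\medskip\noindent\textbf{Step 3: the constant.}
Write $\mu=\rho\mu^*$ with $d^{-1/6}\le\rho\le1$. For $d\ge2$ we have $d+2\le2d$, so $V\le2d^2L^2K/\rho^2$ and
\begin{equation}\label{eq:const}
\frac{LV}{2\mu}\le\frac{d^{5/2}L^4K}{\rho^3\epsilon'}\le\frac{d^3L^4K}{\epsilon'} .
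\end{equation}
Thus $S\le LR/(\eta T)+\eta d^3L^4K/\epsilon'$. At $\eta=\eta^*$ both terms equal $\sqrt{d^3L^5RK/(\epsilon'T)}$, which proves \eqref{eq:main}.
\end{proof}

\section{Analysis for Search-Based Attacks}\label{app:rs}

\begin{proof}[Proof of Theorem~\ref{thm:rs}]
With probability $(1-p)^2$, independently of $u$, both queries are answered with $\tilde f$, and then $\hdef=\tilde h$. So it suffices to show that $\Pp(h\tilde h<0)$ is at least the bracket in \eqref{eq:rs}. Put
\[
a:=\frac{\nabla f(x)}{\|\nabla f(x)\|},\qquad c:=\frac{\mu L_1(f)}{2\|\nabla f(x)\|},
\]
and define $\tilde a,\tilde c$ likewise from $\tilde f$. After a rotation, $a$ and $\tilde a$ lie in the plane of the first two coordinates.

\medskip\noindent\textbf{Step 1: one extra coordinate.}
Let $u_0$ be a further independent standard Gaussian, and write $(u_0,u_1,u_2)=r\omega$ in polar coordinates. Then $\omega$ is uniform on $S^2$ and independent of
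\[
W:=\frac{r^2+\sum_{i=3}^du_i^2}{r}\ge\frac{\|u\|^2}{r}.
\]
The radius $r$ has density $\sqrt{2/\pi}\,r^2e^{-r^2/2}$, so
\begin{equation}\label{eq:W}
\E W=\sqrt{\tfrac2\pi}\int_0^\infty\bigl(r^3+(d-2)r\bigr)e^{-r^2/2}\,dr=\sqrt{\tfrac2\pi}\;d .
\end{equation}
Identify $a$ with $(0,a_1,a_2)\in S^2$, so that $\langle a,u\rangle=r\langle a,\omega\rangle$. Integrating $\nabla f$ from $x$ to $x+\mu u$ gives
$|h-\mu\langle\nabla f(x),u\rangle|\le\frac12L_1(f)\mu^2\|u\|^2$, and hence
\[
\left|\frac{h}{\mu r\|\nabla f(x)\|}-\langle a,\omega\rangle\right|\le cW .
\]
So $h$ has the sign of $\langle a,\omega\rangle$ unless $\omega$ lies in the band $|\langle a,\omega\rangle|\le cW$. The same holds for $\tilde h$, $\tilde a$ and $\tilde c$.

\medskip\noindent\textbf{Step 2: two lunes minus two bands.}
The signs of $\langle a,\omega\rangle$ and $\langle\tilde a,\omega\rangle$ are opposite on two lunes of angle $\theta$, which cover a fraction $\theta/\pi$ of $S^2$. A band $|\langle a,\omega\rangle|\le s$ covers a fraction at most $s$. This is Archimedes' theorem: the slice at height $z$ has area $2\pi\sqrt{1-z^2}\cdot dz/\sqrt{1-z^2}=2\pi\,dz$. Condition on $W$, remove the two bands from the lunes, and average:
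\[
\Pp(h\tilde h<0)\ge\frac\theta\pi-(c+\tilde c)\,\E W .
\]
By \eqref{eq:W}, the right side is exactly the bracket in \eqref{eq:rs}.
\end{proof}

\section{Why These Conditions?}\label{app:scope}

This appendix concerns only how the statement of Theorem~\ref{thm:zo} must be read. The proofs above do not depend on it.

\begin{proposition}
After any one of the following changes, there is an instance in which \eqref{eq:main} fails for every constant step size $\eta>0$:
\begin{enumerate}
\item[(i)] the condition $\Delta\le LR$ is dropped, or the iterates are projected onto the ball of radius $R$ about $x_0$;
\item[(ii)] $\mu$ may be arbitrarily small while $\epsilon'$ stays fixed;
\item[(iii)] $d=1$ is allowed.
\end{enumerate}
\end{proposition}

\begin{proof}
In all three examples $\tilde f=f$ and $p=L=\epsilon'=1$, so \eqref{eq:main} reads $S\le2\sqrt{d^3R/T}$. In (ii) and (iii), $f_\mu$ is minimized at $0$ and $\|x_0\|=R$, so $\Delta\le LR$. Let $\Phi$ be the standard normal distribution function.

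\medskip\noindent\textbf{(i)}
For $f(x)=\langle e_1,x\rangle$ we have $S=1$, whatever the iterates. Take $T>4d^3R$.

\medskip\noindent\textbf{(ii)}
Take $f(x)=|\langle e_1,x\rangle|$, $x_0=e_1$ and $R=1$, and fix $T>4d^3$. Let $s_t$ and $\xi_t$ be the first coordinates of $x_t$ and of the direction drawn at step $t$. Let $G$ be the event that, for all $t<T$ and all choices of signs,
\[
|\xi_t|\le\mu^{-1/2}\qquad\text{and}\qquad\Bigl|1+\eta\sum_{i<t}\pm\xi_i^2\Bigr|\ge\mu^{1/2}.
\]
On $G$, induction gives $|s_t|\ge\mu^{1/2}\ge\mu|\xi_t|$ and $s_{t+1}=s_t-\eta\sign(s_t)\xi_t^2$ for $t<T$. Since $\|\nabla f_\mu(x_t)\|=2\Phi(|s_t|/\mu)-1$,
\[
S\ge\Pp(G)\bigl(2\Phi(\mu^{-1/2})-1\bigr)^2 .
\]
Each of the finitely many nonempty sums $Z=\sum_{i<t}\pm\xi_i^2$ has no atoms, so $\log|Z|$ has a uniformly continuous distribution function. For $\mu<1$, the event $|1+\eta Z|<\mu^{1/2}$ confines $\log|Z|$ to an interval of length $\log\frac{1+\sqrt\mu}{1-\sqrt\mu}$. Hence $\Pp(G)\to1$ and $S\to1$ as $\mu\to0$, uniformly in $\eta$. The claimed bound is a constant below $1$.

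\medskip\noindent\textbf{(iii)}
Take $f(x)=|x|$, $\mu=\mu^*=1$ and $x_0=R=10$. With $F:=f_\mu$ and $\kappa:=\sqrt{2/\pi}$,
\[
F'=2\Phi-1,\qquad F''(x)=\kappa e^{-x^2/2},\qquad |x|\le F(x)\le\kappa+|x| .
\]
The estimate at step $t$ is $g_t=(|x_t+\xi_t|-|x_t|)\xi_t$, so $|g_t|\le\xi_t^2$. Suppose that $S\le2\sqrt{10/T}$ along a sequence $T\to\infty$, with $\eta$ depending on $T$.

Among the last $\lceil T^{3/4}\rceil$ indices below $T$, choose $n$ with $\E F'(x_n)^2=O(T^{-1/4})$. Let $\tau$ be independent and uniform on $\{0,\dots,n-1\}$. Both $\E F'(x_\tau)^2$ and $\E F'(x_{\tau+1})^2$ are at most $TS/n\to0$. So $x_n$, $x_\tau$ and $x_{\tau+1}$ tend to $0$ in probability. It follows that $g_\tau-|\xi_\tau|\xi_\tau\to0$ and $\eta g_\tau=x_\tau-x_{\tau+1}\to0$ in probability, which forces $\eta\to0$. Taylor's formula, summed over $t<n$, gives
\[
\eta\sum_{t<n}\E F'(x_t)^2=F(10)-\E F(x_n)
+\eta^2n\,\E\Bigl[g_\tau^2\int_0^1(1-s)F''(x_\tau-s\eta g_\tau)\,ds\Bigr].
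\]
The last bracket is dominated by $\kappa\xi_\tau^4$, so its expectation tends to $3\kappa/2$. Since $xF'(x)\ge0$, we have $\E x_n^2\le100+3\eta^2n$. As $x_n\to0$ in probability, Cauchy--Schwarz then gives $\E|x_n|=o(1+\eta^2T)$. Therefore
\[
\eta TS\ge\bigl(10-\kappa-o(1)\bigr)+\eta^2T\bigl(\tfrac32\kappa-o(1)\bigr).
\]
By the AM--GM inequality, $\sqrt T\,S\ge2\sqrt{\tfrac32\kappa(10-\kappa)}-o(1)$. This is a contradiction, because $\tfrac32\kappa(10-\kappa)>11$.
\end{proof}

\end{document}
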